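\documentclass[a4paper,12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\uPi}{\mathsf{\Pi}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\price}{\mathscr{P}}
\newcommand{\energy}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The price of coherence for possibilistic inferential models\\ under quadratic and power losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

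\begin{document}
\maketitle

\begin{abstract}
An inferential model (IM) is meant to be reported once and then used for whichever decision problem arises, with actions ranked by a Choquet integral of the loss. We ask what this costs, compared with building a separate valid IM for each loss. The losses are the $p$th powers, $p\ge1$, of quadratic seminorms of the error in a $d$-dimensional feature, and IMs are compared by their largest expected risk assessment. Nothing is assumed about the statistical model. For $p=2$, we construct one valid IM that comes within a factor of order $d\log d$ of the best loss-specific IM, for all these losses at once, up to an arbitrarily small additive term. In some models no valid IM achieves a smaller order. For $p>2$, the sharp order is $d^{p/2}$. For $1\le p<2$, the worst-case factor is between orders $d^{1+\beta_p}$ and $d^{2-p/2}$, where $\beta_p>0$; its exact exponent is left open. The cost extends to actions: in the normal means model with $d$ large, every valid IM has a decision problem in which its recommended action has maximum risk of order at least $d$, although risk 1 is attainable.
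\end{abstract}

\section{Introduction}
\label{S:intro}

Those who analyze data often don't know what decisions their analysis will support. One reader cares about a treatment contrast, another about a block of coefficients, a third about a weighted total error. A single summary of uncertainty has to serve all of them. This paper is about how well that can be done when the summary must also be reliable in the frequentist sense.

\emph{Inferential models} \citep{martinliu}, or IMs, are summaries of this kind. A possibilistic IM returns a data-dependent possibility measure satisfying a calibration property called \emph{validity}. \citet{mpw} proposed assessing an action by the Choquet integral of its loss with respect to that measure, and they showed that validity rarely lets the assessment fall far below the realized loss. They also asked whether reliable inference leads to good decisions. Their positive answers cover two cases: the large-sample limit in regular models, and invariant models in which the loss is monotone with respect to the IM's own ranking of the parameter values.

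The second case points to the difficulty. A possibility measure ranks the parameter values in one way, and different losses call for different rankings. An IM can always be tailored to a given loss, for instance by profiling, and this can be much more efficient than marginalizing a joint IM \citep{martinwilliams}. But the tailored IMs are generally not the marginals of any one possibility measure, and their guarantees don't cover a choice among them made after seeing the data. We call the factor lost by insisting on one valid IM the \emph{price of coherence}. In an arbitrary model it isn't obvious that this price is finite, since there are infinitely many tailored IMs and they may depend on the data in unrelated ways.

We study the losses $\{(y-a)^\top A(y-a)\}^{p/2}$, where $y\in\RR^d$ is the feature of interest, $p\ge1$ is fixed, and $A$ ranges over all positive semidefinite matrices. Our first result, Theorem~\ref{thm:fusion}, takes any valid IMs tailored to a bounded set of such matrices and turns them into a single valid IM, which recommends the same action for every $A$ in the set. The guarantee holds in finite samples. It needs no likelihood, invariance, or regularity, and it doesn't depend on the number of nuisance parameters.

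Our second result, Theorem~\ref{thm:price}, bounds the price in the worst case over models, when IMs are compared by their largest expected assessment and an arbitrarily small additive term is allowed. The price is of exact order $d\log d$ for quadratic loss and of exact order $d^{p/2}$ for $p>2$, and our construction attains both. One might expect losses with $p<2$, such as absolute error, to be cheaper. They aren't: their price is at least of order $d^{1+\beta_p}$, for a small explicit $\beta_p>0$, and at most of order $d^{2-p/2}$. We don't close this gap, but it follows that quadratic loss is the only power $p\ge1$ whose price is nearly linear in $d$. Finally, Theorem~\ref{thm:gauss} shows that, in the normal means model with $d$ large, a price of order $d$ is paid in the frequentist risk of the recommended actions, whichever valid IM is used.

The closest earlier work treats one loss at a time. \citet{raner1} introduced the expected Choquet integral as a finite-sample efficiency criterion, proved optimality results for particular penalties, and emphasized that the best contour depends on the penalty; see also \citet{raner2}. For a given loss and confidence level, \citet{andrewschen}, \citet{kiyani}, and \citet{wangdobriban} study the optimal use of confidence and prediction sets, and \citet{grunwald} gives risk bounds based on e-values. For normal linear models, the classical cost of covering all contrasts at once is the factor of order $\sqrt d$ in width due to \citet{scheffe}, and Theorem~\ref{thm:fusion} can be read as a model-free counterpart. Two of our tools are borrowed. One is a finite version of the optimal design theorem of \citet{kw}. The other is the merging of dependent p-values by power means \citep{vovkwang}; p-value merging has been used to fuse IMs by \citet{cella} and \citet{lin}. To our knowledge, the Choquet integral inequality that joins these tools (Lemma~\ref{lem:choquet}), the comparison with all loss-specific IMs, and the lower bounds on the price are new.

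After the background in Section~\ref{S:background}, Section~\ref{S:fusion} gives the construction and its properties. Section~\ref{S:price} bounds the price, Section~\ref{S:gauss} treats the normal model, and Section~\ref{S:discuss} lists open problems. Two calculations are deferred to the appendix.

\section{Background}
\label{S:background}

\subsection{Setup and notation}

The data $X$ take values in a measurable space $\XX$, and $\{\prob_\theta:\theta\in\TT\}$ is any family of distributions for $X$. Decisions concern a feature $\phi:\TT\to\RR^d$. For a positive semidefinite $d\times d$ matrix $A$, write $|v|_A=(v^\top Av)^{1/2}$. Throughout, $p\ge1$ is fixed and
\[ q=p/2. \]
The positive constants $c_p$ and $C_p$ depend only on $p$ and may change from line to line. Expectations of quantities defined by suprema are outer expectations, and $0\cdot\infty=0$.

\subsection{Possibilistic inferential models}

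An IM for the feature is a jointly measurable contour $(x,y)\mapsto\pi_x(y)\in[0,1]$ on $\XX\times\RR^d$, with $\sup_y\pi_x(y)=1$ for every $x$. It is \emph{valid} if
\begin{equation}
\label{eq:valid}
\prob_\theta\{\pi_X(\phi(\theta))\le\alpha\}\le\alpha,\qquad \theta\in\TT,\ \alpha\in[0,1].
\end{equation}
Equivalently, each $\alpha$-cut $\{y:\pi_x(y)>\alpha\}$ is a confidence set of level $1-\alpha$. A marginal IM for a contrast $\ip{u}{\phi}$ fits this definition, with a contour that is constant on hyperplanes. The Choquet integral of $f:\RR^d\to[0,\infty)$ is
\[ \uPi_xf=\int_0^1\sup_{y:\,\pi_x(y)>\alpha}f(y)\,d\alpha. \]

\subsection{Decision problems and the price of coherence}

The decision problem indexed by $A$ has actions $a\in\RR^d$ and loss
\[ \ell^A_a(y)=|y-a|_A^p. \]
Taking $A=uu^\top$ gives estimation of a contrast, and taking $A$ to be a projection gives estimation of a subvector. Following \citet{mpw}, the IM assesses action $a$ by $\uPi_x\ell_a^A$ and recommends a minimizer. Validity guards against assessments that are too small, so among valid IMs smaller is better. Define
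\[ V(\pi,A)=\inf_\delta\sup_{\theta}\E_\theta\,\uPi_X\ell^A_{\delta(X)},\qquad V^\star(A)=\inf_{\pi\text{ valid}}V(\pi,A), \]
where $\delta:\XX\to\RR^d$ ranges over measurable rules. The expectation here is a Choquet risk in the sense of \citet{raner1}. The benchmark $V^\star(A)$ is the best that can be achieved by someone who is told the loss in advance.

The \emph{price of coherence} $\price_p(d)$ is the infimum of the numbers $c>0$ with the following property: for every model, every feature $\phi$ with values in $\RR^d$, and every $\eps>0$, there is one valid IM with
\begin{equation}
\label{eq:price}
V(\pi,A)\le c\,V^\star(A)+\eps(\tr A)^q\quad\text{for all positive semidefinite }A.
\end{equation}
The additive term spares us from excluding models in which some $V^\star(A)$ vanish.

\section{One IM for many losses}
\label{S:fusion}

\subsection{Construction}
\label{SS:construction}

The input is a non-empty bounded set $\A$ of positive semidefinite matrices and, for each $A\in\A$, a valid IM $\pi^A$ and a rule $\delta^A$. The scale of each matrix expresses the accuracy expected in that problem. No relation among these IMs is assumed.

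The first step selects $N=2d$ of the problems by an exchange argument familiar from optimal design \citep{madan,bhaskara}. Write $M^+$ for the Moore--Penrose inverse.

\begin{lemma}
\label{lem:design}
There are $A_1,\dots,A_N\in\A$, not necessarily distinct, such that, for every $A\in\A$, the range of $M=\sum_jA_j$ contains that of $A$, and $\tr(M^+A)\le2$.
\end{lemma}

\begin{proof}
Work on the span of the ranges of the members of $\A$. We may assume that its dimension $d'\le d$ is positive. The supremum $D$ of $\det\sum_jA_j$ over all $N$-tuples is then positive and finite. Choose a tuple with $\det M\ge2D/3$. The numbers $\tr(M^{-1}A_j)$ sum to $d'$, so one of them is at most $1/2$. For that $j$, put $M'=M-A_j$. Then $\det M'\ge\{1-\tr(M^{-1}A_j)\}\det M\ge D/3$. Hence, for any $A\in\A$,
\[ D\ge\det(M'+A)\ge\{1+\tr(M'^{-1}A)\}\det M'\ge\{1+\tr(M^{-1}A)\}D/3. \qedhere \]
\end{proof}

Abbreviate $\pi^j=\pi^{A_j}$ and $\delta_j=\delta^{A_j}$. The second step pools the selected rules by least squares and the selected contours by a power mean:
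\begin{align}
T(x)&=M^+\sum_{j=1}^NA_j\delta_j(x), \label{eq:T}\\
\bar\pi_x(y)&=\min\Bigl[1,\ H\Bigl\{\sum_{j=1}^N\pi^j_x(y)^{-1/q}\Bigr\}^{-q}\Bigr],\qquad H=(2N)^q\int_1^{N+1}z^{-q}\,dz. \label{eq:pibar}
\end{align}
For quadratic loss, $\bar\pi$ is a scaled harmonic mean. The last step symmetrizes and normalizes:
\begin{equation}
\label{eq:fused}
\pi_x(y)=\max\bigl\{\bar\pi_x(y),\ \bar\pi_x(2T(x)-y),\ 1(y=T(x))\bigr\}.
\end{equation}
We call \eqref{eq:fused} the \emph{fused IM}.

\subsection{Risk assessment properties}

Let $\rho_j(x)=\uPi^j_x\ell^{A_j}_{\delta_j(x)}$ be the assessment that the $j$th selected IM makes in its own problem, and set
\[ \Lambda_p(d)=\begin{cases}d^{2-p/2}&\text{if }1\le p<2,\\ d\log(d+1)&\text{if }p=2,\\ d^{p/2}&\text{if }p>2.\end{cases} \]

\begin{theorem}
\label{thm:fusion}
In any model, and for any input as in Section~\ref{SS:construction}, the fused IM is valid. Moreover, the following hold for every $A\in\A$.
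\begin{enumerate}
\item[(a)] For every $x$, the action $T(x)$ minimizes $a\mapsto\uPi_x\ell^A_a$.
\item[(b)] For every distribution of $X$, including each $\prob_\theta$ and each point mass,
\[ \E\,\uPi_X\ell^A_{T(X)}\le C_p\,\Lambda_p(d)\max_j\E\,\rho_j(X). \]
\item[(c)] For every $\theta$,
\[ \E_\theta\,\ell^A_{T(X)}(\phi(\theta))\le(4d)^{p/2}\max_j\E_\theta\,\ell^{A_j}_{\delta_j(X)}(\phi(\theta)). \]
\end{enumerate}
\end{theorem}

The proof uses two more lemmas. The first is a version of the power mean bounds of \citet{vovkwang}, proved here for completeness.

\begin{lemma}
\label{lem:merge}
Let $P_1,\dots,P_N$ be arbitrarily dependent $[0,1]$-valued variables with $\prob(P_j\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$. Then $\prob(\sum_jP_j^{-1/q}\ge t)\le Ht^{-q}$ for all $t>0$.
\end{lemma}

\begin{proof}
Put $Y_j=P_j^{-1/q}$, so that $\prob(Y_j>y)\le y^{-q}$. If $\sum_jY_j\ge t$, then
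\[ \sum_j\min\{(Y_j-\tfrac t{2N})_+,\tfrac t2\}\ge\tfrac t2. \]
By Markov's inequality, this has probability at most
\[ \frac{2N}t\int_{t/(2N)}^{(N+1)t/(2N)}y^{-q}\,dy=Ht^{-q}. \qedhere \]
\end{proof}

The second lemma is the main step. A point in the $\alpha$-cut of $\bar\pi_x$ may be very implausible for a few of the selected IMs, and which few can change with the point and with $\alpha$. Paying for the worst case in all $N$ coordinates at once, as Bonferroni's method does, gives a bound of order $d^2$ for quadratic loss. A rearrangement argument avoids that. The data are fixed here, so we drop $x$ from the notation; a supremum over the empty set is 0.

\begin{lemma}
\label{lem:choquet}
Let $h,h_1,\dots,h_N$ be non-negative functions on $\RR^d$ with $h\le\sum_jb_jh_j$, where $b_j\ge0$. Put $r_j=\uPi^j(h_j^p)$. Then
\[ \int_0^1\sup_{y:\,\bar\pi(y)>\alpha}h(y)^p\,d\alpha\le C_pH\times\begin{cases}\sum_jb_j^pr_j&\text{if }p\le2,\\[2pt] \bigl(\sum_jb_j^2r_j^{1/q}\bigr)^q&\text{if }p\ge2.\end{cases} \]
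\end{lemma}

\begin{proof}
Discard the indices with $b_j=0$, and assume that the remaining $r_j$ are finite. For $s>1$, let
\[ g_j(s)=b_j\sup\{h_j(y):\pi^j(y)>s^{-q}\}. \]
This function is non-decreasing, and a change of variables gives
\begin{equation}
\label{eq:gj}
q\int_1^\infty g_j(s)^ps^{-q-1}\,ds=b_j^pr_j.
\end{equation}
Regard $G(j,s)=g_j(s)/s$ as one function on a disjoint union of copies of $(1,\infty)$, each with Lebesgue measure. Let $G^*$ be its decreasing rearrangement on $(0,\infty)$. Let $m_j(\lambda)$ be the measure of $\{s:G(j,s)>\lambda\}$, and put $m=\sum_jm_j$.

Suppose $\bar\pi(y)>\alpha$. The numbers $s_j=\pi^j(y)^{-1/q}\ge1$ then have sum less than $t=(H/\alpha)^{1/q}$. Since $b_jh_j(y)\le g_j(s)$ for all $s>s_j$,
\[ h(y)\le\frac1{\log2}\sum_j\int_{s_j}^{2s_j}G(j,s)\,ds\le\frac1{\log2}\int_0^tG^*, \]
the last step because the intervals have total length less than $t$. Hardy's inequality \citep[Ch.~3, Lemma~3.9]{bennett} says that, for $f\ge0$, $p\ge1$ and $q>0$,
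\[ \int_0^\infty\Bigl(\int_0^tf\Bigr)^pt^{-q-1}\,dt\le(p/q)^p\int_0^\infty f(t)^pt^{p-q-1}\,dt. \]
Substitute $\alpha=Ht^{-q}$ and use this with $p=2q$. The left side of the claimed inequality is then at most
\begin{equation}
\label{eq:lorentz}
\Bigl(\frac2{\log2}\Bigr)^pH\,q\int_0^\infty G^*(t)^pt^{q-1}\,dt=\Bigl(\frac2{\log2}\Bigr)^pH\,p\int_0^\infty\lambda^{p-1}m(\lambda)^q\,d\lambda,
\end{equation}
where the equality holds because $G^*(t)>\lambda$ if and only if $t<m(\lambda)$.

Next we bound each $m_j$. If $G(j,s_0)>\lambda$, then monotonicity of $g_j$ gives $G(j,s)>\lambda/2$ on $(s_0,2s_0)$. Since $m_j(\lambda)$ is at most the supremum of such $s_0$,
\[ (2^q-1)\,m_j(\lambda)^q\le q\int_1^\infty1\{G(j,s)>\lambda/2\}\,s^{q-1}\,ds. \]
Integrating against $p\lambda^{p-1}\,d\lambda$ and applying \eqref{eq:gj} gives
\[ p\int_0^\infty\lambda^{p-1}m_j(\lambda)^q\,d\lambda\le\frac{2^p}{2^q-1}\,b_j^pr_j. \]
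If $q\le1$, use $m^q\le\sum_jm_j^q$ in \eqref{eq:lorentz}. If $q\ge1$, use the triangle inequality for $m=\sum_jm_j$ in $L^q(\lambda^{p-1}d\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fusion}]
Lemma~\ref{lem:merge}, with $P_j=\pi^j_X(\phi(\theta))$, shows that $\bar\pi$ satisfies \eqref{eq:valid}. So does $\pi\ge\bar\pi$, and $\pi$ is normalized by construction.

The cuts of $\pi_x$ are symmetric about $T=T(x)$, and $|\cdot|_A^p$ is convex and even. Therefore $\ell^A_T(y)\le\frac12\ell_a^A(y)+\frac12\ell^A_a(2T-y)$. Taking suprema over each cut and integrating proves (a).

By Lemma~\ref{lem:design}, $A^{1/2}M^+M=A^{1/2}$. So \eqref{eq:T} gives $A^{1/2}(y-T)=\sum_jA^{1/2}M^+A_j(y-\delta_j)$, and hence
\begin{equation}
\label{eq:represent}
|y-T|_A\le\sum_jb_j|y-\delta_j|_{A_j},\qquad\sum_jb_j^2=\tr(M^+A)\le2,
\end{equation}
where $b_j$ is the Frobenius norm of $A^{1/2}M^+A_j^{1/2}$. The $b_j$ don't depend on $x$. Since $\sum_jb_j\le(4d)^{1/2}$, Minkowski's inequality gives (c).

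The step \eqref{eq:fused} doesn't change the supremum of $|y-T|_A$ over a cut. So Lemma~\ref{lem:choquet} and \eqref{eq:represent} bound $\uPi_x\ell^A_T$, with $r_j=\rho_j(x)$. For $p\le2$, the weights on the $\rho_j$ have total $\sum_jb_j^p\le2^qN^{1-q}$. For $p\ge2$, Jensen's inequality gives
\[ \Bigl(\sum_jb_j^2\rho_j^{1/q}\Bigr)^q\le2^{q-1}\sum_jb_j^2\rho_j, \]
and the weights have total at most $2^q$. Finally, $H\le C_pN$ if $p<2$, $H=2N\log(N+1)$ if $p=2$, and $H\le C_pN^q$ if $p>2$. Taking expectations proves (b).
\end{proof}

In words, a well-chosen set of $2d$ problems speaks for all the others, at every confidence level. Because (b) holds at each $\theta$ and each $x$, the fused IM sharpens whenever the selected IMs do. Also, validity enters only through Lemma~\ref{lem:merge}. The same proof therefore applies when \eqref{eq:valid} is required over any family of joint distributions for the data and the feature, as it is in prediction or with the partial priors of \citet{martinpartial}.

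\subsection{Examples}

\begin{ex}
Let $X_1,\dots,X_n$ be iid $\nm_d(\phi,\Sigma)$, with $\Sigma$ unknown and positive definite, $n\ge4$ fixed, and $p=2$. When $d\ge n$, the likelihood is unbounded and Hotelling's statistic is undefined. Still, each unit contrast $u$ has a Student-t IM, with assessment
\[ \frac{n-1}{n-3}\cdot\frac{s_u^2}n, \]
where $s_u^2$ is the sample variance of the contrast. Take $\A=\{uu^\top:|u|=1\}$. Using each coordinate axis twice meets the conclusion of Lemma~\ref{lem:design}, and then $T$ is the sample mean. By Theorem~\ref{thm:fusion}, the fused IM has expected assessment $O(d\log(d+1)\,\lambda_{\max}(\Sigma)/n)$ for every unit contrast. For comparison, when $\Sigma=I$ and $u=d^{-1/2}(1,\dots,1)$, the IM whose cuts are Bonferroni boxes has expected assessment of order $d^{1+2/(n-1)}$.
\end{ex}

\begin{ex}
\label{ex:location}
In a location model $X=\phi+Z$, the contour $\pi^A_x(y)=\prob\{|Z|_A\ge|x-y|_A\}$ is valid and assesses the action $x$ at $\E|Z|_A^p$. Suppose $Z$ has independent standard Laplace coordinates and $p=2$. This assessment is then $2\tr A$, so the fused IM for $\A=\{A:\tr A=1\}$ has assessments $O(d\log(d+1))$. The likelihood-based IM has $\ell_1$-balls as its cuts. Its smallest assessment for estimating one coordinate is therefore $\E\|Z\|_1^2=d(d+1)$. So the default construction doesn't share the guarantee of Theorem~\ref{thm:fusion}.
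\end{ex}

\section{The price of coherence}
\label{S:price}

\subsection{Main result}

The factors in Theorem~\ref{thm:fusion} could be artifacts of the construction. For $p\ge2$, the next result shows that they aren't.

\begin{theorem}
\label{thm:price}
For all $d\ge1$, the price of coherence defined by \eqref{eq:price} satisfies
\begin{alignat*}{3}
c_p\,d^{1+\beta_p}&\le\price_p(d)&&\le C_p\,d^{2-p/2}&\qquad&\text{if }1\le p<2,\\
c_2\,d\log(d+1)&\le\price_2(d)&&\le C_2\,d\log(d+1),&&\\
c_p\,d^{p/2}&\le\price_p(d)&&\le C_p\,d^{p/2}&&\text{if }p>2.
\end{alignat*}
Here
\[ \beta_p=-\log_4\Bigl\{1-\frac{\Delta^2}{6(4+\Delta^2)}\Bigr\}>0,\qquad\Delta=1-2^{p/2-1}. \]
The lower bounds already hold if only matrices of rank one are considered.
\end{theorem}

The proof is in Section~\ref{SS:proof}. The exponent $\beta_p$ is small, about $0.0025$ for $p=1$, and we make no claim that it's best. Its role is to rule out any bound of the form $d(\log d)^k$.

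\subsection{A family of hard models}

All three lower bounds come from one construction, in which the data occasionally contain a gross error. Any one contrast is seldom affected much, so a tailored IM can treat the errors that matter to it as implausible. A single IM has to allow for most of the errors.

Let $\mu$ be a probability with full support on a finite set $\UU\subset\RR^d$. For each $u\in\UU$, let $v_{u,1},\dots,v_{u,m}$ be vectors with $\ip u{v_{u,k}}=1$, and let $\omega_{u,1},\dots,\omega_{u,m}$ be probability weights. Let $(U,K)$ have mass function $\mu(u)\omega_{u,k}$. Finally, for each $w\in\UU$, let $\tau_w(u,k)\in[0,1]$ satisfy $\prob\{\tau_w(U,K)\le t\}\le t$ for all $t\ge0$, and put
\[ B(w)=\max_u\sum_k\omega_{u,k}\,\tau_w(u,k)\,|\ip w{v_{u,k}}|^p. \]

\begin{proposition}
\label{prop:lower}
There is a model in which $V^\star(ww^\top)\le B(w)$ for all $w\in\UU$, while every valid IM has $\sum_u\mu(u)V(\pi,uu^\top)\ge2^{-p-3}$. Consequently,
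\[ \price_p(d)\ge2^{-p-3}\Big/\sum_w\mu(w)B(w). \]
\end{proposition}

\begin{proof}
The parameter is $\theta=(y,\eta)$, with $\phi(\theta)=y\in\RR^d$. The data consist of $y+Z$ and a label $(u,s)\in\UU\times\mathbb Z_m$. Write
\[ z_{u,k,i}=(2^i\omega_{u,k})^{1/p}\,v_{u,k},\qquad i=1,\dots,m. \]
The nuisance parameter $\eta$ is either a label or an integer $i\in\{1,\dots,m\}$. If $\eta$ is a label, then $Z=0$ and that label is observed. If $\eta=i$, then, with probability $1-2^{-i}$, we have $Z=0$ and some fixed label is observed. With the remaining probability $2^{-i}$, we draw $(U,K)$, set $Z=z_{U,K,i}$, and observe the label $(U,i-K\bmod m)$. Let $i(k,s)$ be the element of $\{1,\dots,m\}$ congruent to $k+s$.

First we tailor an IM to $w$. At the data point $(x,u,s)$, give possibility 1 to $x$. For each $k$, give possibility $2^{-i}\tau_w(u,k)$ to $x-z_{u,k,i}$, where $i=i(k,s)$. Use the largest value if points coincide, and give 0 to all other points. If $\eta$ is a label, the true $y$ has possibility 1. If $\eta=i$ and $\alpha<1$, it has possibility at most $\alpha$ with probability at most $2^{-i}\prob\{\tau_w(U,K)\le2^i\alpha\}\le\alpha$. So this IM is valid. Bounding a supremum by a sum, its assessment of the action $x$ is at most
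\[ \sum_k2^{-i(k,s)}\tau_w(u,k)\,|\ip w{z_{u,k,i(k,s)}}|^p\le B(w). \]

Now let $\pi$ be any valid IM. Every data point has probability 1 under some $\theta$ with $Z=0$. It follows that $\pi_{(x,u,s)}(x)=1$, and that $V(\pi,A)\ge\inf_a\uPi_{(x,u,s)}\ell^A_a$ for every $(x,u,s)$. Define
\[ I(x,u,k,i)=1\bigl\{\pi_{(x,u,\,i-k)}(x-z_{u,k,i})>2^{-i-1}\bigr\}. \]
If this equals 1, then the cuts at levels in $(2^{-i-2},2^{-i-1})$ contain both $x$ and $x-z_{u,k,i}$. For $A=uu^\top$, any action has loss at least $|\ip u{z_{u,k,i}}/2|^p=2^{i-p}\omega_{u,k}$ at one of these two points. For fixed $s$, different $k$ give disjoint intervals of levels. Hence
\[ V(\pi,uu^\top)\ge2^{-p-2}\sum_k\omega_{u,k}\,I(x,u,k,i(k,s))\quad\text{for all }x\text{ and }s. \]
Averaging over $s$ and $u$ gives
\begin{equation}
\label{eq:avg}
\sum_u\mu(u)V(\pi,uu^\top)\ge\frac{2^{-p-2}}m\sum_{i=1}^m\E\,I(x,U,K,i)\quad\text{for all }x.
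\end{equation}
On the other hand, validity at $\theta=(y,i)$ and level $2^{-i-1}$ gives $\E\,I(y+z_{U,K,i},U,K,i)\ge1/2$ for all $y$. Average this over $y\in[-R,R]^d$. There are finitely many shifts $z_{u,k,i}$, so removing them changes the average by $o(1)$ as $R\to\infty$. Averaging \eqref{eq:avg} over the same cube now yields the bound $2^{-p-3}$.

For the last claim, average \eqref{eq:price} over $A=uu^\top$ with $u\sim\mu$, and let $\eps\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}
\label{SS:proof}

\emph{Upper bounds.} Fix a model and $\eps>0$. Let $r(A)=V^\star(A)+\eps(\tr A)^q$ and $\A=\{A:r(A)=1\}$. This set is bounded. Since $r(tA)=t^qr(A)$, every $A\ne0$ with $V^\star(A)<\infty$ is a positive multiple of a member of $\A$, and there is nothing to prove for the other $A$. Each $A\in\A$ has $V^\star(A)<1$, so it has a valid IM and a rule whose expected assessment is at most 1 at every $\theta$. Theorem~\ref{thm:fusion}(b) and homogeneity give $V(\pi,A)\le C_p\Lambda_p(d)\,r(A)$. As $\eps$ is arbitrary, $\price_p(d)\le C_p\Lambda_p(d)$.

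\emph{Lower bounds for $p\ge2$.} In Proposition~\ref{prop:lower}, let $\UU$ consist of unit vectors, take $m=1$ and $v_{u,1}=u$, and let $\tau_w(u,1)=\prob\{|\ip wU|\ge|\ip wu|\}$. Then
\begin{equation}
\label{eq:weak}
B(w)\le\sup_{t>0}\,t^p\,\prob\{|\ip wU|\ge t\}.
\end{equation}
If $U$ is uniform on $\{\pm d^{-1/2}\}^d$, then $\ip wU$ is an average of $d$ independent signs. The inequalities of Markov and Khintchine give $B(w)\le C_pd^{-p/2}$, so $\price_p(d)\ge c_pd^{p/2}$. This settles $p>2$, and also $p=2$ with $d=1$.

The logarithm at $p=2$ needs a distribution whose second moment is spread evenly over many scales. Appendix~\ref{A:dyadic} constructs one in dimension $L2^L$, for every $L\ge1$, with
\begin{equation}
\label{eq:dyadic}
\prob\{\ip wU^2\ge t\}\le\frac{14}{L^22^L\,t},\qquad w\in\UU,\ t>0.
\end{equation}
For $d\ge2$, take the largest $L$ with $L2^L\le d$ and pad the vectors with zeros. Then $L2^L\ge d/4$ and $L\ge c_2\log(d+1)$. By \eqref{eq:weak} and Proposition~\ref{prop:lower}, $\price_2(d)\ge c_2\,d\log(d+1)$.

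\emph{Lower bound for $p<2$.} Here we need $m>1$. Define
\[ F_u(w)=\sum_k\omega_{u,k}|\ip w{v_{u,k}}|^q,\qquad\bar B(w)=\sum_u\mu(u)F_u(w)^2,\qquad\energy=\sum_w\mu(w)\bar B(w). \]
Note that $\bar B(w)>0$, because $F_w(w)=1$. Choose
\[ \tau_w(u,k)=\min\Bigl\{1,\ \frac{\bar B(w)}{|\ip w{v_{u,k}}|^q\,F_u(w)}\Bigr\}, \]
with value 1 if the denominator vanishes. The denominator has mean $\bar B(w)$ under the distribution of $(U,K)$, so Markov's inequality gives $\prob\{\tau_w(U,K)\le t\}\le t$. Since $p=2q$, substitution gives $B(w)\le\bar B(w)$. Thus $\price_p(d)\ge2^{-p-3}/\energy$.

Appendix~\ref{A:seven} exhibits a configuration in $\RR^4$ with $\energy=4^{-1-\beta_p}$. Take $n$-fold tensor products of its vectors $u$ and $v_{u,k}$, with the product weights. Inner products multiply, and so does each $F_u(w)$. The new configuration lies in dimension $4^n$ and has $\energy=4^{-n(1+\beta_p)}$. Choosing $n\ge0$ with $4^n\le d<4^{n+1}$ and padding with zeros completes the proof. \qed

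\section{Gaussian decision problems}
\label{S:gauss}

The models in Proposition~\ref{prop:lower} were built to be difficult, and Theorem~\ref{thm:price} concerns assessments. It's natural to hope that, in ordinary models, the IM's caution leaves its actions unharmed. Indeed, \citet[Sec.~5.4]{mpw} conjecture that, for invariant models and losses, the likelihood-based IM recommends the Bayes rule for the right Haar prior.

That conjecture fails already for $X\sim\nm(\theta,1)$ and the loss $\max\{2(\theta-a),\,a-\theta\}$. Write $z_\gamma$ for the standard normal $\gamma$-quantile. The Bayes action is $x+z_{2/3}\approx x+0.43$. The IM's assessment of $a=x+b$ is $\E\max\{2(|Z|-b),\,|Z|+b\}$, with $Z$ standard normal. This is minimized where $\prob(|Z|<3b)=2/3$, so the IM recommends $x+z_{5/6}/3\approx x+0.32$. In higher dimensions the harm can be large, and no other valid IM avoids it.

\begin{theorem}
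\label{thm:gauss}
Let $X\sim\nm_d(\theta,I)$ and $\phi(\theta)=\theta$, with $d$ larger than an absolute constant. For every valid IM, there are a unit vector $u$ and a value $\theta$ such that
\begin{equation}
\label{eq:gauss}
\prob_\theta\Bigl\{\inf_a\uPi_X\ell_a^{uu^\top}\ge\tfrac12(d/4)^{p/2}\Bigr\}\ge\tfrac14.
\end{equation}
In particular, consider the problem of either estimating $\ip u\theta$ under squared error or abstaining at cost $d/9$. The IM's recommended action has frequentist risk at least $d/36$ at $\theta$, whereas the estimator $\ip uX$ has risk 1 everywhere.
\end{theorem}

\begin{proof}
Let $\nu$ be the standard Gaussian measure on $\RR^d$. We first claim that a Borel set $S$ with $\nu(S)\ge1/5$ has width at least $\sqrt d$ in at least $3/4$ of all directions. Otherwise, the set $D$ of unit vectors along which $S$ is narrower has normalized measure at least $1/4$. By concentration on the sphere \citep{ledoux}, the unit vectors within distance $1/2$ of such a set have measure tending to 1 as $d\to\infty$, uniformly in the set. If $Z$ and $Z'$ are independent draws from $\nu$, then $Z-Z'$ has a uniform direction, and its length exceeds $1.3\sqrt d$ with probability tending to 1. Both draws lie in $S$ with probability at least $1/25$. So, for large $d$, there are $z,z'\in S$ and $u\in D$ with $\ip u{z-z'}\ge\frac78(1.3\sqrt d)>\sqrt d$, a contradiction.

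Now put $S(x)=\{z:\pi_x(x-z)>1/2\}$. Draw $\theta$ uniformly from $[-R,R]^d$ and let $X=\theta+Z$. Validity gives $\prob\{Z\in S(X)\}\ge1/2$. As $R\to\infty$, the total variation distance between the law of $(X,Z)$ and the product of its marginals tends to 0. Hence $\E\,\nu(S(X))\ge1/2-o(1)$, and so $\nu(S(X))\ge1/5$ with probability at least $3/8-o(1)$.

Draw $u$ uniformly and independently. By the claim, the $\frac12$-cut has width at least $\sqrt d$ along $u$ with probability at least $9/32-o(1)$. (This event is universally measurable, so Fubini's theorem applies.) On this event, every action has worst-case loss at least $(\sqrt d/2)^p$ over each cut with $\alpha\le1/2$. Since $9/32>1/4$, some pair $(u,\theta)$ satisfies \eqref{eq:gauss}. For $p=2$, the event in \eqref{eq:gauss} makes every estimate's assessment at least $d/8>d/9$, so the IM abstains.
\end{proof}

By Example~\ref{ex:location}, $V^\star(uu^\top)\le C_p$ in this model. So the normal model alone forces a price of order $d^{p/2}$. For $p>2$, no model is worse by more than a constant factor. For $p=2$, none is worse by more than a logarithm. For $p<2$, some models are worse by a power of $d$.

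\section{Conclusion}
\label{S:discuss}

For powers of quadratic seminorms, one valid IM can compete with all the loss-specific ones in every model, at a price bounded in terms of $p$ and the dimension of the feature alone. In the worst case the price is of order $d\log d$ for quadratic loss and $d^{p/2}$ for higher powers. The normal model shows that a substantial part of it is unavoidable in familiar problems, and that it can affect the actions taken. This gives a practical reason to keep the reported feature no larger than the anticipated decisions require.

Three questions remain. The first is the exponent for $p<2$. Configurations with smaller $\energy$ would raise the lower bound, and we don't know whether $d^{2-p/2}$ is sharp. The second concerns general norms, since \eqref{eq:represent} uses the quadratic structure. The third concerns adaptation. The $2d$ problems are selected before the data are seen, so the fused IM doesn't adapt to a model in which the relative difficulty of the contrasts changes greatly with $\theta$. It would be useful to know what a valid data-driven selection must cost.

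\appendix

\section{Further technical details}

\subsection{A distribution satisfying \eqref{eq:dyadic}}
\label{A:dyadic}

Let $n=2^L$ and write $U=(U_1,\dots,U_L)$, with each $U_l\in\RR^n$. Draw $J$ uniformly from $\{1,\dots,n\}$. Let $U_l$ vanish outside the dyadic block of length $2^l$ that contains $J$. On that block, let its entries be $\pm(L2^l)^{-1/2}$, with all signs independent and fair. Then $|U|=1$. Let $\UU$ be the support of $U$ and $\mu$ its distribution.

Fix $w\in\UU$. Let $l_0$ be the smallest $l$ for which $U_l$ and $w_l$ occupy the same block, so that $\prob(l_0=l)\le2^l/n$. The blocks are disjoint for $l<l_0$ and coincide for $l\ge l_0$. Given $J$, the inner product $\ip wU$ is therefore a weighted sum of independent signs, with variance
\[ \sum_{l\ge l_0}2^l(L2^l)^{-2}\le2^{1-l_0}/L^2. \]
Its fourth moment is at most three times the square of this variance. With $b=2\sqrt3/(L^2t)$, Markov's inequality gives
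\[ \prob\{\ip wU^2\ge t\}\le\frac1n\sum_{l=1}^L\min(2^l,\,b^22^{-l})\le\frac{4b}n\le\frac{14}{L^2nt}. \]
For the middle inequality, split the sum at $2^l=b$; each part is a geometric series with sum at most $2b$.

\subsection{A configuration in four dimensions}
\label{A:seven}

The seven vectors below represent the dual of the non-Fano matroid. The search for them was prompted by the rank bounds for design matrices of \citet{barak}. Let $e_1,\dots,e_4$ be the standard basis, and let
\[ h_1=\tfrac12(1,1,-1,-1),\qquad h_2=\tfrac12(1,-1,1,-1),\qquad h_3=\tfrac12(1,-1,-1,1). \]
For $i\ne i'$, the vector $e_i+e_{i'}$ has inner product $\pm1$ with the one $h_j$ whose $i$th and $i'$th entries agree, and it is orthogonal to the other two. Put $\gamma=(3/2)^{1/p}$, so that $\gamma^{2q}=3/2$. Let $\UU$ consist of the $e_i$, each with mass $1/8$, and the $\gamma h_j$, each with mass $1/6$.

For $u=e_i$, use the three vectors $e_i+e_{i'}$, with weight $1/3$ each. (Repeat them with weight 0 to make $m=6$.) Then $F_u$ equals 1 at $u$, $1/3$ at the other basis vectors, and $\gamma^q/3$ at each $\gamma h_j$. Hence
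\[ \sum_w\mu(w)F_u(w)^2=\frac18\Bigl(1+\frac39\Bigr)+\frac36\cdot\frac{3/2}9=\frac14. \]

For $u=\gamma h_j$, fix $t\in[0,1]$. Use the two vectors $\pm(e_i+e_{i'})/\gamma$ for which the $i$th and $i'$th entries of $h_j$ agree, with weight $(1-t)/2$ each. Also use the four vectors $\pm2e_i/\gamma$, with weight $t/4$ each. Choose all signs so that the inner product with $u$ is 1. Then $F_u$ equals 1 at $u$ and $t$ at the other two vectors $\gamma h_{j'}$. At each $e_i$, it equals
\[ \gamma^{-q}\Bigl(\frac{1-t}2+\frac{2^qt}4\Bigr)=\frac{\gamma^{-q}}2(1-\Delta t),\qquad\Delta=1-2^{q-1}. \]
Hence
\[ \sum_w\mu(w)F_u(w)^2=\frac16+\frac{4t^2+(1-\Delta t)^2}{12}. \]
The condition $p<2$ gives $\Delta>0$. At $t=\Delta/(4+\Delta^2)$, the last display equals $\frac14-\Delta^2/\{12(4+\Delta^2)\}$. The two kinds of $u$ each have total mass $1/2$, so
\[ \energy=\frac14\Bigl\{1-\frac{\Delta^2}{6(4+\Delta^2)}\Bigr\}=4^{-1-\beta_p}. \]

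\end{document}
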